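# THE ATTAINABLE ACCURACY IN THE CAUSAL EVALUATION OF UNBOUNDED CONVOLUTION OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be the unbounded inverse of a bounded convolution operator on $L^2(\mathbb R)$ with outer symbol $k$. We ask how accurately $Lx$ can be evaluated from noisy data by methods that never use future data. The classical order $\delta^{2\nu/(2\nu+1)}$ is attainable on the usual source sets if and only if $\log|k|$ has bounded mean oscillation. An iterative method then attains it under both *a priori* and *a posteriori* rules. We also determine the best possible error on these sets up to absolute constants when $|k|$ is even and decreases with frequency, and up to a factor $\delta^{o(1)}$ for severely ill-posed problems with uniformly Hölder continuous $\log|k|$. This yields the exact causal rate for interior temperatures in the sideways heat equation, given an $L^2$ bound at the surface.

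*Mathematics Subject Classification.* Primary 65J20, 47A52; Secondary 30H35, 45D05.

## 1. Introduction

Many inverse problems take the form $Ky=x$, where $x$ and $y$ are functions of time and the present value of $x$ depends only on the past of $y$. To solve such a problem is to evaluate the unbounded operator $L=K^{-1}$ at $x$, given data $x^\delta$ with $\|x-x^\delta\|\le\delta$. Groetsch [7] showed that every closed densely defined operator can be evaluated stably by iterating with the single bounded operator $(I+L^*L)^{-1}$. Under a source condition of order $\nu$ the error is $O(\delta^{2\nu/(2\nu+1)})$. But $L^*$ runs backward in time. Even for differentiation, each step of that iteration is a two-point boundary value problem, so no output is available until the whole record has been taken.

This note investigates how much of that accuracy survives when the output at time $t$ must be formed from the data received by time $t$. We treat scalar convolution operators with outer symbol $k$. Our lower bounds apply to all causal methods, including nonlinear and time-varying ones.

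We first characterize the operators for which the classical order survives: they are exactly those with $\log|k|\in BMO$. For these, a causal version of Groetsch's iteration attains that order for every $\nu$, and it can do so without knowledge of $\nu$.

We then measure the loss for other operators. Suppose that $|k|$ decays faster than every power and that $\log|k|$ is uniformly Hölder continuous with exponent less than one. Then the best error is, up to a factor $\delta^{o(1)}$, the height of a mountain pass of an explicit analytic function. If instead $|k|$ is even and nonincreasing in the frequency, we need no regularity or decay rate, and we find the best error up to absolute constants.

The loss can be large. For the temperature midway between a surface and a buried sensor, the Hölder exponent falls from $1/2$ to about $0.198$. For some operators no Hölder rate survives for any $\nu$.

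## 2. Causal evaluation

Let $P_t$ denote multiplication by the indicator function of $(-\infty,t]$ on the complex space $L^2(\mathbb R)$. A map $R$ of this space into itself is *causal* if $P_tx=P_tx'$ implies $P_tRx=P_tRx'$, for every $t$. Under the Laplace transform, the bounded causal convolution operators become multiplications by symbols in $H^\infty$ of the half-plane $\Pi=\{\operatorname{Re}s>0\}$.

We write $\mathcal Pu$ for the Poisson integral in $\Pi$ of a function $u(\omega)$ of the boundary point $i\omega$. Every $f\in H^\infty$ satisfies $\log|f|\le\mathcal P\log|f|$, and an analytic function for which equality holds is called *outer*. The product of an outer function and an $H^\infty$ function obeys in $\Pi$ any constant bound that it obeys on the boundary. For these facts, and for the standard theorems on Hardy spaces used below, see [5].

Throughout, $K$ has an outer symbol $k$ with $|k|\le1$, and $L=K^{-1}$ is unbounded. The outer condition cannot be dispensed with. Without it, Beurling's theorem gives a nonzero $y=P_0y$ with $P_0Ky=0$, so that even exact past data do not determine the past of $Lx$. We put
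$$\ell=1/k,\qquad \varphi(\omega)=\log|\ell(i\omega)|\ge0 .$$

A *source set* is a set $M=\{Sw:\|w\|\le1\}$, where $S$ has an outer symbol $m$ with $|\ell m|\le1$. The main example is the set $M_\nu$, $\nu>0$, given by $m=k^{2\nu+1}$. For it we write
$$\theta=\frac{2\nu}{2\nu+1}.$$
The operator $\widehat L=(I+LL^*)^{-1}$ has the multiplier $|k|^2/(1+|k|^2)$. Hence the condition $Lx\in R(\widehat L^\nu)$ of [7] says exactly that $x$ is a multiple of an element of $M_\nu$.

For $0<\delta\le1$ the best possible error of causal evaluation is
$$E(\delta)=\inf_{R\text{ causal}}\ \sup\{\|Rx^\delta-Lx\|:\ x\in M,\ \|x-x^\delta\|\le\delta\}.$$

Particular causal methods have a long history, surveyed by Lamm [10]. Lavrentiev's method and related iterations are causal, but their theory requires a resolvent condition on $K$, such as accretivity (see Plato [13]). Ramm and Galstian [14] construct causal deconvolution schemes for certain classes of kernels. The local methods described in [10] use a short interval of future data. Our concern is the quantity $E(\delta)$, which limits all causal methods at once.

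We begin with two reductions of a kind familiar in $H^\infty$ control [4]. Let $T_f$ denote multiplication by $f$ on $H^2$. Leech's theorem [11] states that if $f,f_1,f_2\in H^\infty$ and
$$T_fT_f^*\le T_{f_1}T_{f_1}^*+T_{f_2}T_{f_2}^*,$$
then $f=f_1X_1+f_2X_2$ with $X_1,X_2\in H^\infty$ and $|X_1|^2+|X_2|^2\le1$.

**Lemma 2.1.** *For $\epsilon=E(\delta)$ there is an $r\in H^\infty$ such that*
$$\delta|r|\le\epsilon,\qquad |m(\ell-r)|\le\epsilon\quad\text{in }\Pi. \tag{1}$$
*Conversely, if (1) holds for some $r\in H^\infty$ and some $\epsilon$, then $E(\delta)\le2\epsilon$.*

*Proof.* For the converse, use the convolution operator with symbol $r$.

For the first assertion, let $w=P_0w$ satisfy $\|w\|\le1$ and $\|P_0Sw\|\le\delta$. The vectors $\pm Sw\in M$ admit the data $\pm(I-P_0)Sw$, which agree up to time $0$. A causal method therefore errs by at least $\|P_0LSw\|$ on one of them. By homogeneity, every $w=P_0w$ satisfies
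$$\|P_0LSw\|^2\le E(\delta)^2\left(\delta^{-2}\|P_0Sw\|^2+\|w\|^2\right). \tag{2}$$
The conjugation $w(t)\mapsto\overline{w(-t)}$ interchanges past and future and conjugates symbols. It turns (2) into
$$T_{\ell m}T_{\ell m}^*\le E(\delta)^2\left(\delta^{-2}T_mT_m^*+I\right).$$
Leech's theorem gives $\ell m=E(\delta)(mX_1/\delta+X_2)$. Take $r=E(\delta)X_1/\delta$. $\square$

It suffices to verify (2) for compactly supported $w$, and for real $w$ if $K$ and $S$ are real. By translation, the lemma and all estimates of $E(\delta)$ below therefore hold also for signals that vanish for $t<0$. In the real case they hold also for real signals.

Let $A=\{i\omega:|m(i\omega)|\ge\delta\}$, and let $\chi$ be its indicator function on the imaginary axis. Let $W$ be an outer function with boundary modulus
$$|W|=\max(\delta|\ell|,\,|\ell m|). \tag{3}$$
Define
$$\Lambda=\sup\left\{\left|\int_AWh\,ds\right|:h\in H^1,\ \|h\|_1\le1\right\},\qquad e_0=\operatorname*{ess\,sup}_{i\mathbb R}\min(\delta|\ell|,|\ell m|).$$
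Since $h(\cdot+\eta)\to h$ in $H^1$ as $\eta\downarrow0$, we may restrict the supremum to functions analytic across the imaginary axis.

**Lemma 2.2.** $\Lambda\le E(\delta)\le2(\Lambda+e_0)$.

*Proof.* By duality, $\Lambda$ is the distance in $L^\infty$ from $\chi W$ to $H^\infty$. The outer function $kW$ has boundary modulus $\max(\delta,|m|)$, so it is invertible in $H^\infty$. Hence
$$\Lambda=\inf_{r\in H^\infty}\|rkW-\chi W\|_\infty=\inf_{r\in H^\infty}\big\|\max(\delta,|m|)\,(r-\chi\ell)\big\|_\infty .$$
The last function has modulus $|m(\ell-r)|$ on $A$ and $\delta|r|$ off $A$. Lemma 2.1 thus gives $\Lambda\le E(\delta)$.

Conversely, suppose this function is bounded by $\Lambda'$. Then $\delta|r|\le\Lambda'+\delta|\ell|$ on $A$, and $|m(\ell-r)|\le\Lambda'+|\ell m|$ off $A$. So (1) holds with $\epsilon=\Lambda'+e_0$. $\square$

For $M=M_\nu$ we have $(\delta|\ell|)^\theta|\ell m|^{1-\theta}=\delta^\theta$, and therefore
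$$e_0\le\delta^\theta\le|W|. \tag{4}$$

## 3. An iterative method

Suppose that $\varphi\in BMO(\mathbb R)$, that is, the mean oscillations of $\varphi$ over intervals are bounded. By Fefferman's theorem, $\varphi$ is the sum of a bounded function and the conjugate of a bounded function. Equivalently, there is an analytic function $\Psi$ on $\Pi$ for which $\operatorname{Im}\Psi$ and $\operatorname{Re}\Psi-\log|\ell|$ are bounded.

Add a constant so that $\operatorname{Re}\Psi\ge\log|\ell|$, and choose an integer $j\ge1$ with $|\operatorname{Im}\Psi|\le j\pi/4$. Then $b=e^{-\Psi/j}$ satisfies
$$|\arg b|\le\pi/4,\qquad c|k|\le|b|^j\le|k| \tag{5}$$
for some $c>0$. The causal operator $B$ with symbol $b$ will take the place of $(I+L^*L)^{-1}$.

Choose $\beta_n\in(0,1]$ with $\sigma(n)=\beta_1+\dots+\beta_n\to\infty$, and define
$$Q_0=0,\qquad Q_{n+1}=\beta_{n+1}B+(I-\beta_{n+1}B)Q_n,$$
$$y_n^\delta=LQ_n^jx^\delta,\qquad y_n=LQ_n^jx .$$
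This is the iteration of [7], run with $B$ and applied $j$ times in succession. Since $LQ_n^j$ is $LB^j$ times a polynomial in $B$, the two fixed bounded operators $B$ and $LB^j$ serve for every $n$ and $\delta$.

**Theorem 3.1.** *Let $\varphi\in BMO$. The operators $LQ_n^j$ are bounded and causal. If $x\in\mathcal D(L)$, $\|x-x^\delta\|\le\delta$, and $n=n(\delta)\to\infty$ with $\delta\sigma(n)^j\to0$, then $y_n^\delta\to Lx$. If $x\in M_\nu$, then*
$$\|Lx-y_n\|\le C_\nu\sigma(n)^{-2\nu j},\qquad \|Lx-y_n^\delta\|\le C_\nu\sigma(n)^{-2\nu j}+\delta\sigma(n)^j .$$
*In particular, the a priori choice $\sigma(n)^j\asymp\delta^{-1/(2\nu+1)}$ gives the error $O(\delta^\theta)$ uniformly on $M_\nu$.*

*Proof.* By (5), for $0<\beta\le1$,
$$|1-\beta b|^2\le1-(\sqrt2-1)\beta|b|\le e^{-2\beta|b|/5}.$$
The symbol $q_n=1-\prod_{i\le n}(1-\beta_ib)$ of $Q_n$ therefore satisfies
$$|1-q_n|\le e^{-\sigma(n)|b|/5},\qquad |q_n|\le\min(2,\sigma(n)|b|).$$
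Consequently
$$|\ell q_n^j|\le\sigma(n)^j,\qquad |1-q_n^j|\le2^je^{-\sigma(n)|b|/5}. \tag{6}$$
The first inequality shows that $LQ_n^j$ is bounded and causal, and that $\|y_n-y_n^\delta\|\le\delta\sigma(n)^j$. The second gives $y_n\to Lx$ by dominated convergence. For $x\in M_\nu$, (5) and (6) give
$$\|Lx-y_n\|\le\|k^{2\nu}(1-q_n^j)\|_\infty\le C\sup_{t>0}t^{2\nu j}e^{-\sigma(n)t/5}=C_\nu\sigma(n)^{-2\nu j}.\qquad\square$$

The next theorem shows that this method attains the classical order whenever any causal method does. The underlying function theory comes from interpolation of weighted Hardy spaces. There Cwikel, McCarthy and Wolff [2] identified $BMO$ as the decisive condition, and Kislyakov and Xu [8] used sectorial analytic functions much as we use $b$.

**Theorem 3.2.** *The following are equivalent.*

1. *For some $\nu>0$, $E(\delta)=O(\delta^{2\nu/(2\nu+1)})$ on $M_\nu$.*
2. *For every $\nu>0$, $E(\delta)=O(\delta^{2\nu/(2\nu+1)})$ on $M_\nu$.*
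3. *$\log|k(i\omega)|$ belongs to $BMO(\mathbb R)$.*

*Proof.* In view of Theorem 3.1, we need only show that the first condition implies the third. Since $E\le1$, we may assume that $E(\delta)\le C\delta^\theta$ for all $0<\delta\le1$.

Given $\lambda\ge0$, put $\delta=e^{-(2\nu+1)\lambda}$ and take $r$ from Lemma 2.1. On the boundary, $f=rk\in H^\infty$ satisfies
$$|f|\le Ce^{\lambda-\varphi},\qquad |1-f|\le Ce^{2\nu(\varphi-\lambda)}.$$
Using the first bound where $\varphi\ge\lambda$ and the second elsewhere, we obtain
$$|f|\le(1+C)e^{-(\varphi-\lambda)^+},\qquad |1-f|\le(1+C)e^{-2\nu(\lambda-\varphi)^+}.$$

Now fix $s\in\Pi$ and choose $\lambda=\mathcal P\varphi(s)$. Put $G(s)=\mathcal P|\varphi-\lambda|(s)$. The Poisson integrals of $(\varphi-\lambda)^+$ and $(\lambda-\varphi)^+$ at $s$ both equal $G(s)/2$. Hence
$$1\le|f(s)|+|1-f(s)|\le(1+C)\left(e^{-G(s)/2}+e^{-\nu G(s)}\right),$$
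and $G$ is bounded on $\Pi$. If $I$ is an interval with center $\omega$, the Poisson kernel at $s=|I|+i\omega$ is at least $1/(4|I|)$ on $I$. The mean oscillation of $\varphi$ over $I$ is therefore at most $8G(s)$. $\square$

The criterion holds when $|k|\asymp(1+|\omega|)^{-p}$, and for finite products of accretive convolution operators. It fails when $\varphi$ grows like a positive power of $|\omega|$.

## 4. A posteriori stopping scheme

A stopping index computed from the whole record would destroy causality. We therefore admit each correction to the approximation from the moment at which it has become too large to be explained by noise. The comparison is in the spirit of Lepskii's principle [12].

Continue to assume that $\varphi\in BMO$. For $p\ge0$ let $n_p$ be the first index with $\sigma(n_p)\ge2^p$, so that $\sigma(n_p)\le2^{p+1}$. Put
$$v_p=y_{n_p}^\delta,\qquad \eta_p=2^{(p+1)j}\delta,\qquad \Delta_p=v_p-v_{p-1}\quad(p\ge1).$$
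Let $p^*$ be the largest integer with $2^{p^*j}\delta\le1$, and define
$$y^\delta(t)=v_0(t)+\sum_{p=1}^{p^*}\Delta_p(t)\,\mathbf 1\{\|P_t\Delta_p\|>4\eta_p\}. \tag{7}$$
The map $x^\delta\mapsto y^\delta$ is causal and uses no information about the smoothness of $x$.

**Lemma 4.1.** *Let $x\in\mathcal D(L)$, $\|x-x^\delta\|\le\delta$ and $\epsilon_p=\sup_{i\ge p}\|Lx-y_{n_i}\|$. Then*
$$\|Lx-y^\delta\|\le10\min_{0\le p\le p^*}(\epsilon_p+\eta_p).$$

*Proof.* By (6), $\|v_p-y_{n_p}\|\le\eta_p$ for every $p$. Since $\|P_t\Delta_p\|$ is continuous and nondecreasing in $t$, the part of $\Delta_p$ omitted from (7) has norm at most $4\eta_p$.

Fix $p\le p^*$. Let $i$ be the largest among $p$ and the indices of the corrections that are ever admitted. Then
$$\|y^\delta-v_i\|\le4(\eta_1+\dots+\eta_i)\le8\eta_i,$$
and so $\|Lx-y^\delta\|\le\epsilon_p+9\eta_i$. This suffices if $i=p$. If $i>p$, then
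$$4\eta_i<\|\Delta_i\|\le2\eta_i+2\epsilon_p,$$
so $\eta_i<\epsilon_p$, and the bound again follows. $\square$

**Theorem 4.1.** *Let $\varphi\in BMO$, $x\in\mathcal D(L)$ and $\|x-x^\delta\|\le\delta$. Then $y^\delta\to Lx$ as $\delta\to0$. If $Lx\in R(\widehat L^\nu)$ for some $\nu>0$, then*
$$\|Lx-y^\delta\|=O(\delta^{2\nu/(2\nu+1)}).$$

*Proof.* For convergence, let first $\delta\to0$ and then $p\to\infty$ in the bound $10(\epsilon_p+\eta_p)$. Under the source condition, Theorem 3.1 gives $\epsilon_p=O(2^{-2\nu jp})$. Take the largest $p$ with $2^{pj}\le\delta^{-1/(2\nu+1)}$. $\square$

## 5. Severely ill-posed problems

We turn to operators for which the classical order is out of reach. In this section $M=M_\nu$, and we assume that for some $0<\alpha<1$,
$$|\varphi(\omega)-\varphi(\omega')|\le C_0|\omega-\omega'|^\alpha\quad(\omega,\omega'\in\mathbb R),\qquad \lim_{|\omega|\to\infty}\frac{\varphi(\omega)}{\log|\omega|}=\infty. \tag{8}$$

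The boundary function $\log|W|=\max(\log\delta+\varphi,-2\nu\varphi)$ is then Hölder continuous, uniformly in $\delta$. The formula
$$\mathcal Pu(\xi+i\omega)=\frac1\pi\int_{\mathbb R}\frac{u(\omega+\xi t)}{1+t^2}\,dt$$
shows that $\log|W|$ and $\log|\ell|$ have the same property on $\overline\Pi$. In particular, $|W|$ and $|\ell|$ vary by a bounded factor, independent of $\delta$, on sets of diameter at most $2$.

For small $\delta$ the set $A$ is nonempty and compact. Define the *pass height*
$$W^*(\delta)=\sup_\Gamma\ \min_{s\in\Gamma}|W(s)|,$$
where $\Gamma$ runs over the paths in $\overline\Pi$ from $A$ to $i\mathbb R\setminus A$. By (4), and because $|W|\le1$ on $A$, we have $\delta^\theta\le W^*\le1$.

The lower bound below rests on the fact that $f'$ is small both where $f$ is near $0$ and where $f$ is near $1$. This device is familiar from value distribution theory (see [3]).

**Theorem 5.1.** *Assume (8) and let $M=M_\nu$. Let $\delta$ be so small that $A\ne\emptyset$, and let $\rho\ge1$ be such that $|\ell(i\omega)|\ge4\delta^{-2}$ for $|\omega|\ge\rho$. Then*
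$$c\rho^{-2}\,W^*(\delta)\le E(\delta)\le C\rho^2\,W^*(\delta),$$
*with positive constants depending only on $C_0$, $\alpha$ and $\nu$. In particular,*
$$E(\delta)=W^*(\delta)\,\delta^{o(1)}\qquad\text{as }\delta\to0 .$$

*Proof.* The set $\{i\omega:|\omega|\ge\rho\}$ is disjoint from $A$ and has harmonic measure $1/2$ at each point of the open semicircle $|s|=\rho$. Since $\varphi\ge0$, it follows that
$$|W(s)|\ge\delta|\ell(s)|\ge2\qquad(|s|=\rho). \tag{9}$$
Tile $\overline\Pi$ by a grid of closed unit squares.

We first prove the lower bound. Write $E=E(\delta)$, take $r$ from Lemma 2.1, and put $f=rk$. Then $|f|\le E/(\delta|\ell|)$ and $|1-f|\le E|\ell|^{2\nu}$ in $\Pi$. Hence
$$|f(s)-\chi(i\omega)|\le\frac{CE}{|W(i\omega)|}\qquad\text{for }|s-1-i\omega|\le\tfrac12. \tag{10}$$
Cauchy's estimate gives $|f'(1+i\omega)W(i\omega)|\le CE$. Since $f'(1+\cdot)\in H^\infty$ and $W$ is outer,
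$$|f'(1+s)|\le\frac{CE}{|W(s)|}\qquad(s\in\overline\Pi). \tag{11}$$

Consider a path from $s_0\in A$ to $s_1\in i\mathbb R\setminus A$ on which $|W|\ge\tau>0$. Necessarily $\tau\le1$. By (9) we may assume that the path stays in $|s|\le\rho$, since on reaching the semicircle it can follow it to $i\rho$. The path then meets at most $C\rho^2$ squares. Within their union, $s_0$ and $s_1$ can be joined by a polygonal line of length at most $C\rho^2$, and $|W|\ge c\tau$ on this line. By (10) and (11),
$$1=\chi(s_0)-\chi(s_1)\le|f(1+s_0)-f(1+s_1)|+\frac{CE}\tau\le\frac{C'\rho^2E}{\tau}.$$
Taking the supremum over paths gives the lower bound.

For the upper bound, call a square *high* if $|W|>W^*$ throughout it. On every other square $|W|\le CW^*$. Form the union of the high squares, and let $V$ consist of those of its components that meet $A$.

By the definition of $W^*$, the set $V$ contains no point of $i\mathbb R\setminus A$. By (9) it does not meet the semicircle either, so it consists of at most $C\rho^2$ squares. Each point of $A\setminus V$ lies in a square that is not high. So does each edge of $\partial V$ that is not contained in the imaginary axis.

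Let $\|h\|_1\le1$, with $h$ analytic across the axis. By Cauchy's theorem, the integral of $Wh$ over $A\cap V=i\mathbb R\cap V$ can be moved onto the other edges of $\partial V$. On each unit edge $\int|h|\,|ds|\le C$, by Carleson's embedding theorem. Therefore
$$\left|\int_AWh\,ds\right|\le\int_{A\setminus V}|Wh|\,|ds|+C\rho^2W^*\le C'\rho^2W^* .$$
Lemma 2.2 and (4) give the upper bound. Finally, (8) permits a choice of $\rho$ with $\log\rho=o(\log(1/\delta))$. $\square$

## 6. A sharp error formula

We now allow a general source set and drop (8). We assume instead that
$$|\ell(i\omega)|\text{ and }|(\ell m)(i\omega)|\text{ are even, and on }(0,\infty)\text{ the first is nondecreasing and the second nonincreasing.} \tag{12}$$
For $M=M_\nu$ this just says that $|k|$ is even and nonincreasing in $|\omega|$. The error can now be read off from the values of $W$ on the positive real axis. Put
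$$W_0=\inf_{\xi>0}|W(\xi)|,\qquad J=\sup_{\xi>0}\int_\xi^{2\xi}\frac{W_0}{|W(z)|}\,\frac{dz}z .$$
Thus $W_0$ is the height of the minimum, and $J$ measures its width.

Let $0<\delta<\|m\|_\infty$. Since $|m|$ decreases to $0$, the set $A$ is a segment $[-i\Omega,i\Omega]$, up to a null set. The quantities $\Lambda$, $W_0$ and $J$ are invariant under dilations of $\Pi$, so we take $\Omega=1$.

The function $u(\omega)=\log|W(i\omega)|$ is even, locally bounded and Poisson integrable. It is nonincreasing on $(0,1)$ and nondecreasing on $(1,\infty)$. It follows that $u(v)=o(v)$ at infinity and that $\int_{(1,\infty)}du(v)/v<\infty$. We may take $W=e^g$, where
$$g(z)=\frac2\pi\int_0^\infty\frac{z\,u(v)}{z^2+v^2}\,dv,\qquad g'(z)=\frac2\pi\int_0^\infty\frac{v\,du(v)}{z^2+v^2}. \tag{13}$$
The second formula follows from the first by integration by parts.

Suppose that $g'(a)=0$ for some $a>0$. Subtracting $(1+a^2)g'(a)$ from $(1+z^2)g'(z)$ gives
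$$g'(z)=\frac{z^2-a^2}{1+z^2}\int_0^\infty\frac{d\mu(v)}{z^2+v^2},\qquad d\mu(v)=\frac2\pi\,\frac{v(v^2-1)}{v^2+a^2}\,du(v)\ge0. \tag{14}$$
The positivity of $\mu$ is the essential consequence of (12). We put
$$\kappa=a^2g''(a)=\frac{2a^3}{1+a^2}\int_0^\infty\frac{d\mu(v)}{a^2+v^2}. \tag{15}$$
A bounded change in $u$ always produces such a critical point, with $\kappa$ large.

**Lemma 6.1.** *Let $N>0$. One can add to $u$ an even function with values in $[0,N]$, preserving the monotonicity properties of $u$, so that the new $g$ has a critical point $a>0$ with $\kappa\ge N/17$.*

*Proof.* For $a>0$ put $v_1=\min(a,1/2)$ and $v_2=\max(a,2)$. Add $N$ to $u$ on the set where $|\omega|<v_1$ or $|\omega|>v_2$. By (13), the new value of $ag'(a)$ is
$$\frac2\pi\int_0^\infty\frac{av\,du(v)}{a^2+v^2}+\frac{2N}\pi\left(\frac{av_2}{a^2+v_2^2}-\frac{av_1}{a^2+v_1^2}\right),$$
where $u$ is the original function. This expression is continuous in $a$. It tends to $-N/\pi$ as $a\to0$, and its lower limit as $a\to\infty$ is at least $N/\pi$. Choose $a$ so that it vanishes.

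If $a\ge1$, then $a\le v_2\le2a$ and $v_2^2-1\ge\frac34v_2^2$. The jump at $v_2$ then contributes at least $3N/(16\pi)$ to (15). If $a\le1$, then $a/2\le v_1\le a$ and $1-v_1^2\ge\frac34$, and the jump at $v_1$ contributes at least the same amount. Finally, $3/(16\pi)>1/17$. $\square$

We next need a contour through the saddle point $a$. Contours adapted to a potential are a standard tool in rational approximation [6]. Here a single explicit arc works for all functions of the form (14) with the same $a$.

**Lemma 6.2.** *Suppose that (14) holds, and put $\lambda=a^2/(1+a^2)$. The arc*
$$\Gamma:\quad z(t)=\left(\frac{\sin\lambda t}{\sin(1-\lambda)t}\right)^{1/2}e^{it/2},\qquad-\pi\le t\le\pi,$$
*runs from $-i$ through $a$ to $i$, and $\operatorname{Re}g(z(t))$ is nonincreasing in $|t|$. Moreover, with absolute constants,*
$$\int_\Gamma|h|\,|dz|\le C\|h\|_1\qquad(h\in H^1), \tag{16}$$
$$z(t)=a\left(1+\tfrac i2t+O(t^2)\right),\qquad z'(t)=a\left(\tfrac i2+O(|t|)\right)\qquad(|t|\le1). \tag{17}$$

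*Proof.* The addition formula for the sine gives
$$1+z(t)^2=\frac{\sin t}{\sin(1-\lambda)t}\,e^{i\lambda t}.$$
Hence $p(z)=\log(1+z^2)-2\lambda\log z$ is real on $\Gamma\cap\Pi$. Its derivative is
$$p'(z)=\frac{2(1-\lambda)(z^2-a^2)}{z(1+z^2)}.$$
So $p(z(t))$ has nonzero derivative on $(0,\pi)$. It tends to $-\infty$ as $t\to\pi$, and therefore it decreases. By (14),
$$\frac d{dt}g(z(t))=\frac1{2(1-\lambda)}\left(\frac d{dt}p(z(t))\right)\int_0^\infty\frac{z(t)\,d\mu(v)}{z(t)^2+v^2}.$$
The integrand has positive real part. This proves the monotonicity for $t>0$, and symmetry gives it for $t<0$.

Since $t\cot t$ decreases on $(0,\pi)$, the modulus $|z(t)|$ is monotone there. On each half of $\Gamma$, then, both modulus and argument are monotone. The inequality $|dz|\le\big|d|z|\big|+|z|\,|d\arg z|$ shows that the length of $\Gamma$ inside any disc is at most an absolute constant times its radius. Carleson's embedding theorem gives (16). Finally, (17) follows from the power series of $(\sin t)/t$. $\square$

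**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, whenever (12) holds and $0<\delta<\|m\|_\infty$,*
$$c\,W_0J\le E(\delta)\le C\,W_0J .$$
*Moreover, $c\,(1+\log(1/\delta))^{-1/2}\le J\le\log2$.*

*Proof.* Apply Lemma 6.1 with an absolute constant $N\ge17$, to be fixed below. This multiplies $W$ by an outer function with modulus between $1$ and $e^N$. Each of $\Lambda$, $W_0$ and $J$ therefore changes by a factor of at most $e^N$. We work with the modified function. Until $N$ is fixed, all implied constants are absolute and independent of $N$.

For $|z-a|\le a/2$ we have $\operatorname{Re}z^2\ge a^2/8$, and so $|z^2+v^2|\ge(a^2+v^2)/8$ for all real $v$. By (14) and (15), $|g'(z)|\le C\kappa/a$ in this disc. Cauchy's estimates give
$$g(a(1+\zeta))=g(a)+\kappa\left(\tfrac12\zeta^2+O(|\zeta|^3)\right)\qquad(|\zeta|\le\tfrac14). \tag{18}$$
By (14), $g$ decreases on $(0,a)$ and increases on $(a,\infty)$. Since $\kappa\ge1$, this and (18) yield
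$$W_0=e^{g(a)},\qquad J\asymp\kappa^{-1/2}. \tag{19}$$

By (17) and (18), $g(z(t))=g(a)-\kappa t^2/8+O(\kappa|t|^3)$ for small $t$. Choose an absolute $t_0\in(0,1]$ such that
$$|z(t)-a|\le a/4,\qquad \operatorname{Re}g(z(t))\le g(a)-\kappa t^2/16\qquad(|t|\le t_0).$$
Let $\|h\|_1\le1$, with $h$ analytic across the axis. The function $Wh$ is bounded between $A$ and $\Gamma$, so Cauchy's theorem moves its integral from $A$ to $\Gamma$. By Lemma 6.2,
$$e^{-g(a)}\int_AWh\,ds=\int_{-t_0}^{t_0}e^{g(z(t))-g(a)}h(z(t))z'(t)\,dt+O\big(e^{-\kappa t_0^2/16}\big). \tag{20}$$
The pointwise bound $|h(z)|\le C/\operatorname{Re}z$ shows that $|h(z(t))z'(t)|\le C$ for $|t|\le t_0$. Thus (20) is $O(\kappa^{-1/2})$.

For the opposite inequality take $h(z)=a/(\pi(z+a)^2)$. This function has norm $1$, and $h(z(t))z'(t)=i/(8\pi)+O(|t|)$. For $|t|\le t_0$ we also have
$$\left|e^{g(z(t))-g(a)}-e^{-\kappa t^2/8}\right|\le C\kappa|t|^3e^{-\kappa t^2/16}.$$
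Hence (20) equals $i(8\pi\kappa)^{-1/2}+O(1/\kappa)$. Fix $N$ so large that the remainder is at most half the modulus of the first term for all $\kappa\ge N/17$. With (19), this proves
$$\Lambda\asymp e^{g(a)}\kappa^{-1/2}\asymp W_0J .$$

It remains to absorb the term $e_0$ of Lemma 2.2. Put $u_*=\operatorname{ess\,inf}u$. By (12), the minimum of $\delta|\ell|$ and $|\ell m|$ at any frequency is at most their maximum at any other. Hence $e_0\le e^{u_*}$. Apply the first formula in (13) to $u-u_*\ge0$, and use the inequality
$$a^2\frac{\partial^2}{\partial a^2}\frac a{a^2+v^2}\le\frac{2a}{a^2+v^2}.$$
This gives $\kappa\le2(g(a)-u_*)$. Therefore
$$e_0\le e^{g(a)-\kappa/2}\le e^{g(a)}\kappa^{-1/2},$$
and Lemma 2.2 gives the first assertion.

Finally, $g(a)\le g(0+)=u(0+)\le N$ and $u_*\ge\log\delta$. So $\kappa\le2(N+\log(1/\delta))$, and the lower bound for $J$ follows from (19). The upper bound is immediate. $\square$

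The upper bounds in Theorems 5.1 and 6.1 are attained by bounded causal convolution operators. Unlike the method (7), these depend on the source set.

## 7. An illustration

Differentiation is covered by taking $L=I+d/dt$. Here (5) holds with $j=2$ and $b=(1+s)^{-1/2}$. The boundary value problem of [7] is replaced by convolution with $e^{-t}/\sqrt{\pi t}$, $t>0$, and no order of accuracy is lost.

For diffusion problems the outcome is different.

**Theorem 7.1.** *Let $\ell(s)=\exp(ds^\alpha)$, where $d>0$ and $0<\alpha<1$, and let $M=M_\nu$. Define $\gamma\in(0,\theta)$ by*
$$\int_0^{\pi\gamma/2}\cot^\alpha t\,dt=\theta\int_0^{\pi/2}\cot^\alpha t\,dt. \tag{21}$$
*Then, as $\delta\to0$,*
$$E(\delta)\asymp\frac{\delta^\gamma}{\sqrt{\log(1/\delta)}}.$$

*Proof.* The inequality $\gamma<\theta$ holds because the integrand decreases strictly. Put $D=\log(1/\delta)$ and $\Phi=(2\nu+1)\varphi$. By (3), on the boundary,
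$$\log|W|=(\Phi-D)^+-\theta\Phi. \tag{22}$$
Here $\Phi(\omega)=D|\omega/\Omega|^\alpha$. Substituting $\omega=\Omega\xi\cot t$ in the Poisson integral gives $\log|W(\Omega\xi)|=D\,F(\xi)$, where
$$F(\xi)=\frac2\pi\left(\xi^\alpha G(\xi)-\arctan\xi\right),\qquad G(\xi)=\int_0^{\arctan\xi}\cot^\alpha t\,dt-\theta\int_0^{\pi/2}\cot^\alpha t\,dt .$$
We have $F'(\xi)=(2\alpha/\pi)\xi^{\alpha-1}G(\xi)$ and $G'>0$. So $F$ has a single critical point, a nondegenerate minimum at $\xi=\tan(\pi\gamma/2)$, where its value is $-\gamma$. Thus $W_0=\delta^\gamma$ and $J\asymp D^{-1/2}$. Apply Theorem 6.1. $\square$

Consider now the heat equation $U_t=U_{zz}$ for $z>0$, with an unknown surface temperature $w=U(0,\cdot)$ satisfying $\|w\|\le1$. The temperature at depth $z$ is obtained from $w$ by the symbol $e^{-z\sqrt s}$. We measure $x=U(1,\cdot)$ with error $\delta$ and seek the temperature at a depth $\theta\in(0,1)$. Then
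$$\ell=e^{(1-\theta)\sqrt s},\qquad m=e^{-\sqrt s},\qquad 2\nu+1=\frac1{1-\theta}.$$
When the whole record may be used, the optimal order is $\delta^\theta$ (see [1], [9], [15]). For causal methods it is $\delta^\gamma/\sqrt{\log(1/\delta)}$, where
$$\int_0^{\pi\gamma/2}\sqrt{\cot t}\,dt=\frac{\pi\theta}{\sqrt2}.$$
At $\theta=1/2$ this gives $\gamma\approx0.198$. Near the surface $\gamma\sim\pi\theta^2/4$, so the exponent vanishes quadratically with the depth.

Finally, the Hölder rate can be lost altogether. Let $k$ be the outer function with
$$\varphi(\omega)=\frac{|\omega|}{\log^2(e^2+|\omega|)},$$
and let $M=M_\nu$. Condition (12) holds. In the notation of (22),
$$\log|W|=(1-\theta)(\Phi-D)^+-\theta\min(\Phi,D),$$
and $\Phi(\Omega v)/D\to|v|$ as $\delta\to0$. The Poisson integrals of $(\Phi-D)^+/D$ and $\min(\Phi,D)/D$ are nondecreasing along the positive real axis.

Fix $\epsilon>0$. At the point $\epsilon\Omega$ the first integral tends to infinity, by Fatou's lemma. Hence $|W(\xi)|\ge1$ for all $\xi\ge\epsilon\Omega$ once $\delta$ is small. At the same point the second integral tends to $\mathcal P[\min(|\cdot|,1)](\epsilon)$, which is arbitrarily small with $\epsilon$. It follows that $W_0=\delta^{o(1)}$, and Theorem 6.1 gives $E(\delta)=\delta^{o(1)}$.

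For this operator the iteration of [7] attains orders as close to $O(\delta)$ as the smoothness allows. No causal method attains any positive power of $\delta$ uniformly on any of the sets $M_\nu$.
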